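# Stabilization of Bisimulation Metric Iterates for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## 1 Relative error

Let $\mathcal M=\{S,A,P,R,\gamma\}$ be a finite MDP with $n=|S|\ge2$ and $0<\gamma<1$, and put $H=1/(1-\gamma)$. On functions $d:S\times S\to\mathbb R_{\ge0}$, consider the functional

$$F(d)(s,t)=\max_{a\in A}\big(|R_{sa}-R_{ta}|+\gamma\,\mathcal T(d,P_{sa},P_{ta})\big),$$

where $\mathcal T(d,P,Q)$ is the least expected value of $d$ under a coupling of $P$ and $Q$. The iterates $d_k=F^k(0)$ are pseudometrics. They increase to the unique fixed point $d^*$, which vanishes exactly on bisimilar pairs [Ferns et al., 2004].

Ruan et al. [2014] compute $d_k$ together with a partition $\Pi_k$, whose blocks are the classes of states at $d_k$-distance zero. The two halves of the sequence $(\Pi_k,d_k)$ come with different guarantees. By the argument of Moore [1956], the partitions are final after $n-1$ steps, whatever the rewards and probabilities. The metrics are only shown to converge. *After how many steps, whatever the rewards and probabilities, are the metrics final too, either exactly or up to a given factor?*

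No bound on the time of exact stabilization exists, even among four-state MDPs whose metrics do stabilize. For deterministic MDPs whose metrics stabilize, the worst case is $\binom n2$ steps (section 2).

Approximate stabilization, on the other hand, is governed by Moore's number $n-1$. Put

$$B_k=\Pr[\mathrm{Bin}(k,1-\gamma)\ge n-1].$$

We prove that

$$B_k\,d^*\le d_k\le d^*\qquad\text{if } k\le n-1 \text{ or } k\ge nH,$$

and that the constant $B_k$ is best possible. In particular $d_{n-1}\ge(1-\gamma)^{n-1}d^*$. For $n-1<k<nH$ we obtain a weaker bound and leave the best constant open.

This determines the worst-case number of iterations exactly. For every $n\ge 2$, $\gamma\ge1/2$ and $0<\varepsilon<1/22$, the number needed to have all distances within relative error $\varepsilon$ is the least $k$ with $B_k\ge1-\varepsilon$. Every asynchronous method that sweeps through the pairs in a fixed order needs exactly the same number of sweeps (corollary 19).

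The published error bounds that we know for iterative methods are additive [Ferns et al., 2004, Calo et al., 2024]. They give a relative bound only in terms of the smallest positive distance, which can be arbitrarily small for fixed $n$ and $\gamma$. Comanici et al. [2012] and Ruan et al. [2014, 2015] prove convergence of asynchronous schemes. Multiplicative estimates are known for perturbations of stochastic games [Solan, 2003, Chatterjee, 2012], but they depend on the number of positions of the game, which here is the number of pairs. Suilen and Pérez [2026] compute $d^*$ exactly in polynomial time for rational data, by a method other than iterating $F$.

Our lower bounds on $d_k$ rest on the triangle inequality and the following lemma. Inequalities between functions are meant on all of $S\times S$, including the diagonal.

**Lemma 1.** Let $0\le\lambda\le1$ and $c\ge0$. If $d_k\ge\lambda d^*-c$, then

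$$d_{k+i}\ge\lambda d^*-\gamma^ic\qquad\text{for all } i\ge0.$$

*Proof.* Couplings have total mass one, so $\mathcal T(d_k,P,Q)\ge\lambda\mathcal T(d^*,P,Q)-c$. The reward term in $F$ is nonnegative and $\lambda\le1$. Hence $F(d_k)\ge\lambda F(d^*)-\gamma c=\lambda d^*-\gamma c$. Now repeat this $i$ times. ∎

## 2 Exact stabilization

This section determines whether $d_k=d^*$ for some $k$, and how late that can first happen. The criterion follows optimal choices backwards, as Varonka and Watanabe [2025] do for Bellman operators.

**Definition 2.** An action is *optimal* at $(s,t)$ if it attains the maximum in $F(d^*)(s,t)$. A coupling of $P_{sa}$ and $P_{ta}$ is *optimal* if it attains $\mathcal T(d^*,P_{sa},P_{ta})$. Let $E_0$ be the set of pairs with $d^*=0$. Let $E_{j+1}$ be the set of pairs that have an optimal action all of whose optimal couplings are supported in $E_j$.

These sets are symmetric and contain the diagonal. Since $E_0\subseteq E_1$ and the rule is monotone, they increase. They are therefore constant from $N=\binom n2$ on.

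**Theorem 3.** We have $d_k=d^*$ for some $k$ if and only if $E_N=S\times S$. If the transitions are deterministic, then $E_k$ is exactly the set on which $d_k=d^*$.

*Proof.* We first show, by induction on $k$, that $d_k=d^*$ holds only on $E_k$.

Base case ($k=0$): This is the definition of $E_0$.

Inductive case: Suppose $d_{k+1}(s,t)=d^*(s,t)$. Let $a$ attain the maximum in $F(d_k)(s,t)$, and let $\pi$ be any optimal coupling for $a$. Then

$$d^*(s,t)\le|R_{sa}-R_{ta}|+\gamma\,\mathbb E_\pi d_k\le|R_{sa}-R_{ta}|+\gamma\,\mathbb E_\pi d^*\le d^*(s,t).$$

So $a$ is optimal and $d_k=d^*$ on the support of $\pi$. By the inductive hypothesis, $(s,t)\in E_{k+1}$.

Conversely, suppose that $d_k=d^*$ on $E_j$ for all large $k$, as is true for $j=0$. Let the action $a$ witness $(s,t)\in E_{j+1}$. The couplings of $P_{sa}$ and $P_{ta}$ form a polytope. For large $k$, each optimal vertex has $d_k$-cost $\mathcal T(d^*,P_{sa},P_{ta})$. Each of the finitely many other vertices eventually costs more, because $d_k\to d^*$. Hence $d_{k+1}(s,t)=d^*(s,t)$ for large $k$.

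In the deterministic case the polytope is a point, so this last equality holds as soon as $d_k=d^*$ on $E_j$. ∎

For rational data the criterion can be checked in polynomial time. One computes $d^*$ by the algorithm of Suilen and Pérez [2026, section 3.3], and then each support condition is a linear program.

**Theorem 4.** Fix $\gamma\in(0,1)$.

(1) If a deterministic MDP has $d_k=d^*$ for some $k$, then the least such $k$ is at most $\binom n2$. This value is attained for every $n$.

(2) For every $K\ge1$ there is an MDP with four states and one action in which the least such $k$ is $K+1$.

*Proof.* (1) The upper bound follows from theorem 3. To attain it, list the two-element subsets of $S$ as $p_i=\{s_i,t_i\}$ for $1\le i\le N$. Put $c_1=H+\frac12$, and $c_i=1$ for $i\ge2$. There are $N$ actions:

- Action $i$ has reward $0$ at $s_i$, reward $c_i$ at $t_i$, and reward $c_i/2$ elsewhere.
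- Action $1$ sends every state to $s_1$.
- Action $i\ge2$ sends $s_i$ to $s_{i-1}$ and every other state to $t_{i-1}$.

Let $d(p_i)=H+\gamma^{i-1}/2$, with $d=0$ on the diagonal. In $F(d)(p_i)$, action $i$ contributes exactly $d(p_i)$. Any other action contributes at most

$$\max\left\{\tfrac12\left(H+\tfrac12\right),\ \tfrac12+\gamma\left(H+\tfrac12\right)\right\}<H.$$

So $d=d^*$, and $i$ is the only optimal action at $p_i$. Hence $p_i\in E_k$ if and only if $k\ge i$.

(2) Put $c=(1-\gamma^K)H$. Take states $s,t,s',t'$ with rewards $0,1,c,c+1$ respectively. From $s$ and $s'$, the next state has the uniform law $\mu$ on $\{s,t'\}$. From $t$ and $t'$, it has the uniform law $\mu'$ on $\{t,s'\}$. Write $q_k=\mathcal T(d_k,\mu,\mu')$.

For $k\ge1$ we have $d_k(s,s')=d_k(t,t')=c$. On the other four pairs of distinct states, $d_k$ is the reward difference plus $\gamma q_{k-1}$. Comparing the two matchings of $\{s,t'\}$ with $\{t,s'\}$ gives

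$$q_k=\min\{c,\ 1+\gamma q_{k-1}\},\qquad q_0=0.$$

Thus $q_k=\min\{c,(1-\gamma^k)H\}$, which first reaches its limit at $k=K$. So $d_k$ first reaches $d^*$ at $k=K+1$. ∎

## 3 Synchronous partitions and relative error

Moore's argument gains one block in each step. Here we show that the same counting works for distances, at the price of a factor $1-\gamma$ per block. The induction has to range over all partitions of $S$, and not only over the $\Pi_k$.

**Definition 5.** For a partition $\Pi$ of $S$, let

$$L_k(\Pi)=\sum_{C\in\Pi}\ \max_{s,t\in C}d_k(s,t).$$

This quantity is nondecreasing in $k$. If $\Pi'$ is obtained from $\Pi$ by merging the two distinct blocks that contain $s$ and $t$, the triangle inequality gives

$$L_k(\Pi')\le L_k(\Pi)+d_k(s,t).\tag{1}$$

**Lemma 6.** Let $k_1,k_2,\dots$ be positive integers, and put $m_j=k_1+\dots+k_j$ and $\lambda_j=\prod_{i\le j}(1-\gamma^{k_i})$. If $\Pi$ has $j+1$ blocks and $s,t$ lie in different blocks, then

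$$d_{m_j}(s,t)\ge\lambda_j\,d^*(s,t)-L_{m_j}(\Pi).$$

*Proof.* The proof is an induction on $j$, with $m_0=0$ and $\lambda_0=1$.

Base case ($j=0$): There is only one block, so the statement is empty.

Inductive case: Merge the blocks of $s$ and $t$ to obtain a partition $\Pi'$ with $j$ blocks. Let $\xi$ be the largest value of $d^*$ within a block of $\Pi'$, and put

$$\kappa=\gamma^{k_j},\qquad L'=L_{m_j}(\Pi'),\qquad c=\max\{L',\ \lambda_{j-1}\xi\}.$$

We have $d_{m_{j-1}}\ge\lambda_{j-1}d^*-c$ everywhere. Across blocks of $\Pi'$ this follows from the inductive hypothesis, and within a block the right side is at most zero. By lemma 1,

$$d_{m_j}\ge\lambda_{j-1}d^*-\kappa c.\tag{2}$$

We claim that $(1-\kappa)c\le L'$.

- If $c=L'$, this is immediate.
- If $c=\lambda_{j-1}\xi$, apply (2) to a pair within a block of $\Pi'$ at which $d^*=\xi$. The left side is at most $L'$, and the right side is $(1-\kappa)c$.

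Now multiply (2) at $(s,t)$ by $1-\kappa$:

$$\begin{aligned}
(1-\kappa)\,d_{m_j}(s,t)&\ge\lambda_jd^*(s,t)-\kappa L' &&\text{by the claim}\\
&\ge\lambda_jd^*(s,t)-\kappa L_{m_j}(\Pi)-\kappa\,d_{m_j}(s,t)&&\text{by (1).}
\end{aligned}$$

Moving the last term to the left and using $\kappa\le1$ finishes the proof. ∎

**Theorem 7.** For all positive integers $k_1,\dots,k_{n-1}$,

$$d_{k_1+\dots+k_{n-1}}\ge\prod_{i=1}^{n-1}(1-\gamma^{k_i})\;d^*.$$

In particular, $d_{n-1}\ge(1-\gamma)^{n-1}d^*$.

*Proof.* Apply lemma 6 to the partition into singletons, for which $L_k=0$. ∎

## 4 Random delays

The product in theorem 7 is the probability that each of $n-1$ independent geometric waiting times meets its own deadline $k_i$. The number $B_k$ is the larger probability that their sum meets the deadline $k=\sum k_i$. This section prepares the probabilistic comparison needed to reach $B_k$.

**Definition 8.** For $\nu\ge0$, let $\Gamma_\nu$ be the number of failures before the first success in independent trials with success probability $1/(1+\nu)$. We call it *geometric*. It has mean $\nu$ and generating function $1/(1+\nu(1-z))$.

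A *delay* is a random variable

$$T=1+D+\Gamma_\nu\qquad\text{with }\mathbb ET\le H,$$

where $D$ is independent of $\Gamma_\nu$ and takes values in a set of two consecutive nonnegative integers. We write $G$ for the delay $1+\Gamma_{H-1}$.

Thus $\Pr[G>i]=\gamma^i$, and $B_k$ is the probability that a sum of $n-1$ independent copies of $G$ is at most $k$. In every sum of random variables below, the terms are independent.

For sums of Bernoulli variables alone, the next lemma is due to Darroch [1964]. The reduction to equal means in its proof is that of Hoeffding [1956].

**Lemma 9 (Mode).** Let $U$ be a finite sum of Bernoulli and geometric variables, and let $f(i)=\Pr[U=i]$. Then $f(r)\le f(r-1)$ for every integer $r\ge\mathbb EU+1$.

*Proof.* Fix $r$, the geometric terms, the number of Bernoulli terms and the sum of their means. It suffices to treat a choice of Bernoulli means that maximizes $f(r)-f(r-1)$. Among the maximizers, take one with the fewest means in $(0,1)$.

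If two means vary with their sum fixed, then $f(r)-f(r-1)$ is an affine function of their product. Suppose two means in $(0,1)$ were different. Their product could then move in both directions, so this affine function would be constant. We could therefore move one of them to $0$ or $1$, contrary to our choice. Hence all means in $(0,1)$ are equal.

After subtracting the same integer from $U$ and $r$, we may assume that

$$U=\mathrm{Bin}(M,b)+\sum_j\Gamma_{\nu_j},\qquad M\ge0,\quad 0<b<1.$$

Suppose that $f(r)>f(r-1)$. As a convolution of log-concave sequences, $f$ is log-concave, and its support is an interval starting at $0$. So $\theta=f(r-1)/f(r)$ lies in $(0,1)$. Replace $f(i)$ by $\theta^if(i)$, normalized. The new law has the same form, and its mean is no larger. It satisfies $f(r-1)=f(r)$, and by log-concavity this common value is $\max f$.

Let $\Phi$ be the generating function of the new law, and let $U,b,\nu_j$ now refer to that law. Logarithmic differentiation gives

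$$(1-b+bz)\,\Phi'(z)=Q(z)\,\Phi(z),\qquad Q(z)=Mb+(1-b+bz)\sum_j\frac{\nu_j}{1+\nu_j(1-z)}.$$

The series $Q$ has nonnegative coefficients, and $Q(1)=\mathbb EU$. Comparing coefficients of $z^{r-1}$,

$$(1-b)\,r f(r)+b\,(r-1)f(r-1)\le\mathbb EU\cdot\max f.$$

Hence $r\le\mathbb EU+b<\mathbb EU+1$, a contradiction. ∎

We next compare tails by differentiating along a path and locating a mode. Bock et al. [1987] used this method for weighted sums of gamma variables.

**Lemma 10 (Comparison).** Let $T_1,\dots,T_{n-1}$ be independent delays. For every integer $k\ge nH$,

$$\Pr[T_1+\dots+T_{n-1}\le k]\ge B_k.$$

*Proof.* It is enough to show that replacing one delay $T=1+D+\Gamma_\nu$ by a copy of $G$ does not increase the probability. Let $Y$ be the sum of the other $n-2$ delays, and let $y(z)$ be its generating function.

The law of $D$ is determined by its mean. It is continuous and stochastically increasing in that mean. So we may first increase $\mathbb ED$ to $H-1-\nu$. Then let $\nu$ increase to $H-1$, keeping $\mathbb ED=H-1-\nu$. At the end of this path, $T$ has the law of $G$.

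Except at finitely many points of the path, $\mathbb ED=c+b$ with $c\in\mathbb N$ and $0<b<1$. There $db/d\nu=-1$, and the generating function of $Y+T$ is

$$\Phi(z)=y(z)\,z^{1+c}\,\frac{1-b(1-z)}{1+\nu(1-z)}.$$

Differentiating along the path,

$$\frac{d\Phi}{d\nu}=(\nu+b)(1-z)^2\,\frac{y(z)\,z^{1+c}}{(1+\nu(1-z))^2}.$$

The last fraction is the generating function of $U=Y+1+c+\Gamma_\nu+\Gamma'_\nu$, where $\Gamma'_\nu$ is a second copy of $\Gamma_\nu$. Let $f(i)=\Pr[U=i]$. Since $\Pr[Y+T\le k]$ is the coefficient of $z^k$ in $\Phi(z)/(1-z)$,

$$\frac{d}{d\nu}\Pr[Y+T\le k]=(\nu+b)\big(f(k)-f(k-1)\big).$$

The variable $U$ is a sum of Bernoulli and geometric variables, a constant being a sum of Bernoulli variables of mean one. Moreover,

$$\mathbb EU\le(n-2)H+H+\nu\le nH-1\le k-1.$$

By lemma 9, the derivative is at most zero. ∎

## 5 Synchronous metrics and scales

We now bound $d_k$ from below by affine functions of $d^*$. Each family of such bounds is adapted to one scale of distances, and passing to the next smaller scale costs one delay.

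**Definition 11.** Let $X$ be a random variable with values in $\mathbb N$, and let $W>0$. For $k\in\mathbb Z$ put

$$\sigma_k=\Pr[X\le k],\qquad\beta_k=\Pr[X+G\le k],\qquad\ell_k(x)=\sigma_kx-(\sigma_k-\beta_k)W.$$

The pair $(X,W)$ is *valid* if $d_k\ge\ell_k(d^*)$ for all $k\ge0$.

We will use one identity several times. Suppose $G'$ is the time of the first success in trials with success probability $p$, and $Z$ is an independent integer variable. Then

$$\Pr[Z+G'=k+1]=p\,\big(\Pr[Z\le k]-\Pr[Z+G'\le k]\big).\tag{3}$$

In particular,

$$\beta_{k+1}=\sigma_k-\gamma(\sigma_k-\beta_k).\tag{4}$$

**Lemma 12 (Descent).** Let $(X,W)$ be valid. Suppose that

$$0<V\le a\le W\le a+V$$

and that $d^*$ takes no value in the open interval $(V,a)$. Then there is a delay $T$, independent of $X$, such that $(X+T,V)$ is valid.

*Proof.* Put $u=V/a$ and $v=\min\{u,\gamma\}$. Choose $i\ge1$ with $\gamma^iW\le a\le\gamma^{i-1}W$. Let $D$ take values in $\{i-1,i\}$, with

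$$\mathbb E\gamma^{-D}=W/a.$$

Let $G'$ be the time of the first success in trials with success probability $(1-\gamma)/(1-v)$. Set $T=D+G'$.

We have $\gamma^{-D}\ge1+D/(\gamma H)$ and $W/a\le1+u$. So $\mathbb ED\le u\gamma H\le vH$. Since $\mathbb EG'=(1-v)H$, the variable $T$ is a delay.

Let $\sigma',\beta',\ell'$ belong to $(X+T,V)$. We must show that $d_k\ge\ell'_k(d^*)$.

**Case I: pairs with $d^*\ge a$.** Put $\alpha_k=\Pr[X+D+G\le k]=\mathbb E\beta_{k-D}$. By (4), both values of $D$ satisfy

$$\beta_{k-D}=\sigma_{k-i}-\gamma^{i-D}(\sigma_{k-i}-\beta_{k-i}).$$

Taking expectations and multiplying by $a$,

$$a\alpha_k=\sigma_{k-i}\,a-\gamma^i(\sigma_{k-i}-\beta_{k-i})W.$$

Apply lemma 1 to the inequality $d_{k-i}\ge\ell_{k-i}(d^*)$. Together with the last identity, this gives

$$d_k\ge a\alpha_k+\sigma_{k-i}(d^*-a).\tag{5}$$

For $k<i$ the right side is zero, so (5) holds for all $k\ge0$.

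Next compute $\Pr[X+D+G'+G=k+1]$ from (3) in two ways, singling out first $G$ and then $G'$:

$$(1-\gamma)(\sigma'_k-\beta'_k)=\frac{1-\gamma}{1-v}\,(\alpha_k-\beta'_k).$$

Therefore $\alpha_k=\sigma'_k-v(\sigma'_k-\beta'_k)$. Since $v\le u$, we get $a\alpha_k\ge\ell'_k(a)$. Also $\sigma_{k-i}\ge\sigma'_k$, because $T\ge i$. On pairs with $d^*\ge a$, inequality (5) now gives

$$d_k\ge\ell'_k(a)+\sigma'_k(d^*-a)=\ell'_k(d^*).$$

**Case II: pairs with $d^*\le V$.** These include all remaining pairs. Here we use induction on $k$.

Base case ($k=0$): Since $T\ge1$, the function $\ell'_0$ is zero.

Inductive case: By the inductive hypothesis and case I, $d_k\ge\ell'_k(d^*)$ on all of $S\times S$. On pairs with $d^*\le V$,

$$\begin{aligned}
d_{k+1}&\ge\sigma'_kd^*-\gamma(\sigma'_k-\beta'_k)V&&\text{by lemma 1}\\
&=\beta'_{k+1}V-\sigma'_k(V-d^*)&&\text{by (4)}\\
&\ge\beta'_{k+1}V-\sigma'_{k+1}(V-d^*)&&\text{since }\sigma'_{k+1}\ge\sigma'_k\\
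&=\ell'_{k+1}(d^*).
\end{aligned}$$

This completes the induction. ∎

Although $d^*$ may take $\binom n2$ positive values, at most $n-2$ descents are needed. The reason is a fact familiar from geometric approximation (see Har-Peled [2011]): a minimum spanning tree locates all the scales of a finite metric.

**Lemma 13.** Let $w_1\le\dots\le w_m$ be the positive edge lengths of a minimum spanning tree of $(S,d^*)$, and put $W_j=w_1+\dots+w_j$. Every positive value of $d^*$ lies in $[w_j,W_j]$ for some $j$. In particular, no value lies strictly above $W_j$ and strictly below $w_{j+1}$.

*Proof.* Let $d^*(s,t)>0$. The tree path from $s$ to $t$ contains a positive edge. Let $j$ be the largest index of such an edge. The triangle inequality gives $d^*(s,t)\le W_j$. If $d^*(s,t)<w_j$, exchanging that edge for $\{s,t\}$ would give a shorter tree. ∎

**Theorem 14.** For every MDP with $n$ states and every integer $k\ge nH$,

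$$d_k\ge B_k\,d^*.$$

*Proof.* Assume $d^*\ne0$, so that $1\le m\le n-1$ in lemma 13. Since $d_0\ge d^*-W_m$, lemma 1 gives $d_k\ge d^*-\gamma^kW_m$ for all $k$. This says that $(0,W_m)$ is valid.

For $j=m-1,\dots,1$ in turn, apply lemma 12 with

$$W=W_{j+1},\qquad V=W_j,\qquad a=\max\{W_j,w_{j+1}\}.$$

The inequalities $V\le a\le W\le a+V$ hold because $W_{j+1}=W_j+w_{j+1}$. By lemma 13, $d^*$ takes no value in $(V,a)$. We obtain a valid pair $(X,w_1)$, where $X$ is a sum of $m-1$ independent delays.

Wherever $d^*$ is positive, it is at least $w_1$. There

$$d_k\ge\sigma_kd^*-(\sigma_k-\beta_k)w_1\ge\beta_kd^*=\Pr[X+G\le k]\,d^*.$$

The variable $X+G$ is a sum of $m\le n-1$ independent delays. Adding further delays can only lower this probability, so lemma 10 bounds it below by $B_k$. ∎

## 6 Asynchronous sweeps

Finally, we transfer the bounds to asynchronous computation and show that no fixed order of updates improves them.

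**Definition 15.** Given subsets $K_1,K_2,\dots$ of $S\times S$, put $h_0=0$. Let $h_i$ equal $F(h_{i-1})$ on $K_i$, and $h_{i-1}$ elsewhere. An *epoch* is a run of consecutive steps whose sets cover $S\times S$. The schedule is *cyclic* if it repeats a fixed ordered partition of $S\times S$, and each repetition is then a *sweep*. We write $h^{(k)}$ for the function obtained after $k$ sweeps.

The cyclic schedule with a single set is the synchronous computation. Cyclic schedules of singletons are the Gauss–Seidel orders. For every schedule, the $h_i$ are nondecreasing and bounded by $d^*$ [Ruan et al., 2014, lemmas 6 and 7]. The next lemma is the argument of their lemma 8, with the epochs counted.

**Lemma 16 (Lower bound).** If the first $i$ steps contain $k$ disjoint epochs, then $h_i\ge d_k$.

*Proof.* Suppose that $h\ge d_j$ when an epoch begins. During the epoch every pair is updated, and by monotonicity of $F$ it receives a value of at least $F(d_j)=d_{j+1}$. Values never decrease, so $h\ge d_{j+1}$ from then on. ∎

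Thus theorems 7 and 14 hold for any schedule, with epochs in place of iterations. This includes the asynchronous partition algorithm of Ruan et al. [2014], whose iterates are of this form by their lemma 24. The $h_i$ themselves need not satisfy the triangle inequality.

**Lemma 17 (Upper bound).** Fix $n$, $\gamma$, a cyclic schedule, $k\ge0$ and $\delta>0$. There is an MDP with $n$ states and one action in which some pair has $d^*>0$ and

$$h^{(k)}\le(B_k+\delta)\,d^*.$$

*Proof.* Pick a state $z$. Name the other states $x_1,\dots,x_{n-1}$ so that, within a sweep, $(x_i,z)$ is updated no later than $(x_{i-1},z)$. For $0<p<1$, define the MDP as follows:

- The reward is $1$ at $x_1$ and $0$ elsewhere.
- The states $z$ and $x_1$ are absorbing.
- For $i\ge2$, the state $x_i$ moves to $x_{i-1}$ with probability $p$ and stays put otherwise.

Since $z$ is absorbing, the coupling at $(x_i,z)$ is unique. The updates are

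$$h(x_1,z)\leftarrow1+\gamma h(x_1,z),\qquad h(x_i,z)\leftarrow\gamma(1-p)\,h(x_i,z)+\gamma p\,h(x_{i-1},z).$$

The values $d^*(x_i,z)$ are fixed by these updates, and so they are positive. Put $r_i(k)=h^{(k)}(x_i,z)/d^*(x_i,z)$ and $r_0(k)=1$. Let $\gamma_1=\gamma$, and $\gamma_i=\gamma(1-p)$ for $i\ge2$.

By our naming of the states, each of these updates reads values from the end of the previous sweep. Hence, for $i\ge1$,

$$r_i(k+1)=\gamma_i\,r_i(k)+(1-\gamma_i)\,r_{i-1}(k),\qquad r_i(0)=0.$$

So $r_i(k)$ is a polynomial in $p$. At $p=0$ the recursion is solved by $\Pr[\mathrm{Bin}(k,1-\gamma)\ge i]$. Therefore $r_{n-1}(k)\to B_k$ as $p\to0$. ∎

**Theorem 18.** Fix $n\ge2$, $\gamma\in(0,1)$ and a cyclic schedule. Let $\rho_k$ be the largest constant such that $h^{(k)}\ge\rho_kd^*$ in every MDP with $n$ states and discount factor $\gamma$. Then

$$\rho_k=B_k\qquad\text{if }k\le n-1\text{ or }k\ge nH.$$

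For the remaining values of $k$,

$$\big(1-\gamma^{\lfloor k/(n-1)\rfloor}\big)^{n-1}\le\rho_k\le B_k.$$

*Proof.* Lemma 17 gives $\rho_k\le B_k$ for every $k$. For $k<n-1$ we have $B_k=0$, and $B_{n-1}=(1-\gamma)^{n-1}$. The lower bounds follow from lemma 16 together with theorems 7 and 14. ∎

We have not determined $\rho_k$ for $n-1<k<nH$. That range does not affect the iteration count when $\gamma\ge1/2$ and the error is small.

**Corollary 19.** Let $n\ge2$, $1/2\le\gamma<1$ and $0<\varepsilon<1/22$. For every cyclic schedule, including the synchronous one, the least number of sweeps that guarantees

$$(1-\varepsilon)\,d^*\le h^{(k)}\le d^*$$

in all MDPs with $n$ states and discount factor $\gamma$ is exactly

$$k_\varepsilon=\min\Big\{k:\ \sum_{j=0}^{n-2}\binom kj(1-\gamma)^j\gamma^{k-j}\le\varepsilon\Big\}.$$

*Proof.* The sum equals $1-B_k$. By theorem 18, fewer than $k_\varepsilon$ sweeps do not suffice, and $k_\varepsilon$ sweeps do suffice provided that $k_\varepsilon\ge nH$. So it remains to show that $1-B_k\ge1/22$ for all $k<nH$.

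Put $p=1-\gamma$ and $f(j)=\Pr[\mathrm{Bin}(k,p)=j]$. Since $kp<n$ and $p\le\gamma$, for $j\le n$ we have

$$(k-j)p<n\gamma+(n-j)p\le(2n-j)\gamma.$$

Hence $f(j+1)\le\frac{2n-j}{j+1}f(j)$. In particular, $f(n-1)\le4f(n-2)$ and $f(n)\le6f(n-2)$.

A binomial variable has a median that is at most the ceiling of its mean [Kaas and Buhrman, 1980]. Therefore

$$\tfrac12\le\sum_{j\le n}f(j)\le11\sum_{j\le n-2}f(j)=11\,(1-B_k).$$

This is the required bound. ∎

The number $k_\varepsilon$ is the $(1-\varepsilon)$-quantile of a sum of $n-1$ independent copies of $G$, which has mean $H$ and variance $\gamma H^2$. For fixed $\gamma$ and $\varepsilon$, the central limit theorem gives

$$k_\varepsilon=\frac{n+z_\varepsilon\sqrt{\gamma n}}{1-\gamma}+o(\sqrt n)\qquad(n\to\infty),$$

where $z_\varepsilon$ is the $(1-\varepsilon)$-quantile of the standard normal law.

## References

M. E. Bock, P. Diaconis, F. W. Huffer, and M. D. Perlman. Inequalities for linear combinations of gamma random variables. *Canadian Journal of Statistics*, 15:387–395, 1987.

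Sergio Calo, Anders Jonsson, Gergely Neu, Ludovic Schwartz, and Javier Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056, 2024.

Krishnendu Chatterjee. Robustness of structurally equivalent concurrent parity games. In *FoSSaCS*, 2012.

Gheorghe Comanici, Prakash Panangaden, and Doina Precup. On-the-fly algorithms for bisimulation metrics. In *QEST*, pages 94–103, 2012.

J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35:1317–1321, 1964.

Norm Ferns, Prakash Panangaden, and Doina Precup. Metrics for finite Markov decision processes. In *UAI*, pages 162–169, 2004.

Sariel Har-Peled. *Geometric Approximation Algorithms*. American Mathematical Society, 2011.

Wassily Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27:713–721, 1956.

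R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

Edward F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

Sherry Shanshan Ruan, Prakash Panangaden, and Gheorghe Comanici. Bisimulation metric computation for Markov decision processes. Manuscript, August 2014.

Sherry Shanshan Ruan, Gheorghe Comanici, Prakash Panangaden, and Doina Precup. Representation discovery for MDPs using bisimulation metrics. In *AAAI*, 2015.

Eilon Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16:831–845, 2003.

Marnix Suilen and Guillermo A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

Anton Varonka and Kazuki Watanabe. On piecewise affine reachability with Bellman operators. In *MFCS*, 2025.
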